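# n Shots, n+1 Random Weights: The Optimum of Hierarchical Bayesian Few-Shot Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The NIW-Meta model of Kim and Hospedales makes every weight a task-specific random variable and learns one prior variance per weight from infinitely many $n$-shot episodes. We ask how many weights are still random at the optimum of its variational objective, and answer the question for linear regression with diagonal task posteriors. For $n\ge2$ and small noise, every global optimum keeps **exactly $n+1$** random weights, even though all $d\ge n+2$ weights vary across tasks. The noise threshold does not depend on $d$, and the law persists when a linear feature extractor is learned too. The objective thus places the model at the peak of the double descent curve, and its test error diverges logarithmically as the noise vanishes. For isotropic tasks and large $n$, we solve the problem at every signal-to-noise ratio (SNR). Weights freeze at an explicit critical SNR, which is finite exactly when $\lim d/n>1$ and equals $3$ when $d/n\to\infty$.

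## 1. Introduction

A few-shot learner must decide which weights to share and which to adapt. Hierarchical Bayesian models leave this decision to the data: a weight with zero prior variance is shared, and a weight with positive prior variance is adapted to each task.

NIW-Meta [1] applies this idea to all weights of a model. Its objective averages over infinitely many episodes, each with only $n$ examples. It learns a separate prior variance for every weight, and its implementation keeps all covariances diagonal. A stated advantage over earlier Bayesian meta learners is that randomness is not confined to a small part of the model.

Does the optimum preserve this advantage? In linear regression one would expect so. Infinitely many tasks identify the task variances, and a diagonal Gaussian approximation has the exact posterior mean for any given Gaussian prior. We show that the number of random weights is instead dictated by the number of shots, and that this number is a very poor choice for prediction.

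Our contributions are: (i) an exact, dimension-free count of $n+1$ random weights at small noise, for fixed or learned linear features, with matching upper and lower bounds on the test error; (ii) the phase diagram for large $n$, with explicit limits for the count, the variances and the test error; (iii) a lower bound on the test error of all local optima in the wide limit.

## 2. Problem Setup

A task is a random vector $\theta\in\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. An episode is
$$D=(X,y),\qquad y=X\theta+\sigma e,\qquad e\sim\mathcal N(0,I_n),$$
where $X,\theta,e$ are independent. The $n$ rows of $X$ are i.i.d. copies of a feature vector $x$, and its columns are $a_1,\dots,a_d$. The learner uses the correct likelihood with known $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The objective is Eq. (9) of [1], with diagonal task covariances $V$:
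$$\min_{L_0}\ \mathbb E_D\min_{q_D=\mathcal N(m,V)}\Big\{\mathbb E_{q_D}[-\log p(D|\theta)]+\mathbb E_{q(\phi;L_0)}\mathrm{KL}\big(q_D\,\|\,p(\theta|\phi)\big)\Big\}.\tag{1}$$
Here $\phi$ consists of the mean and covariance of the Gaussian $p(\theta|\phi)$. The law $q(\phi;L_0)$ is Normal-Inverse-Wishart (NIW), with $L_0=(m_0,V_0,l_0,n_0)$ and diagonal $V_0$. We study the exact optimum of (1), to which the generalization theorems of [1] also refer. We do not analyze the Langevin procedure used there to approximate it.

## 3. Main Approach

**Reduction to the prior variances.** Put $S=V_0/n_0=\mathrm{diag}(s)$. Appendix B.1 shows that (1) drives $n_0,l_0\to\infty$ and that we may take $m_0=\mu$. After translating so that $\mu=0$, it remains to minimize
$$F(s)=\mathbb E\,\mathrm{tr}(RM)+\sum_{j=1}^d\mathbb E\log\Big(1+\frac{s_j|a_j|^2}{\sigma^2}\Big),\tag{2}$$
where
$$R=(\sigma^2I+XSX^\top)^{-1},\qquad M=\mathbb E[yy^\top|X]=\sigma^2I+X\Sigma X^\top.$$
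We minimize over the closure $[0,\infty)^d$, on which $F$ is continuous and coercive. The number of *random weights* is $k(s)=\#\{j:s_j>0\}$.

### 3.1 Interpretation

The following informal argument suggests the answer. A variance of order one costs about $\log(1/\sigma^2)$ in (2), so few weights should be random. With at most $n$ of them, however, some episodes are so hard to interpolate that the objective becomes larger still.

With $n+1$ random weights, the active design has size $n\times(n+1)$. Rank-deficient matrices of this shape have codimension two, so the first term of (2) diverges only logarithmically. Inflating the variances by a factor $\log(1/\sigma)$ absorbs this divergence at a cost of order $\log\log(1/\sigma)$. That is cheaper than one more random weight. The inflation then reappears in the test error.

### 3.2 Meta Test Prediction

The test-time prior covariance in [1] is $V_0/(n_0+d+2)$, which tends to $S$. Given $n$ support examples, the optimal variational mean is $\hat\theta=SX^\top Ry$. For an independent query $x$, define
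$$\mathrm{Err}(s)=\mathbb E\big(x^\top(\hat\theta-\theta)\big)^2 .$$
Thus $\mathrm{Err}(0)$ is the error of ignoring the support set. Differentiating (2) gives
$$\partial_jF=\mathbb E\frac{|a_j|^2}{\sigma^2+s_j|a_j|^2}-\mathbb E(a_j^\top Ry)^2.\tag{3}$$
At a local minimizer $s_j\partial_jF=0$, and hence
$$s_j\,\mathbb E(a_j^\top Ry)^2=\pi_j:=\mathbb E\frac{s_j|a_j|^2}{\sigma^2+s_j|a_j|^2},\qquad \mathbb E|\hat\theta|^2=\sum_js_j\pi_j.\tag{4}$$

## 4. Theoretical Analysis

All proofs are in Appendix A.

**A fixed number of shots.** The first assumption makes every weight vary across tasks by a comparable amount.

**Assumption A.** For some $\kappa\ge1$, we have $\kappa^{-1}I\preceq d\,\Sigma\preceq\kappa I$, and every marginal of $x$ on at most $n+3$ coordinates has a density $p$ with
$$\kappa^{-1}\mathbf 1\{\|z\|_\infty\le1/\kappa\}\le p(z)\le\kappa e^{-|z|/\kappa}.$$

The features may be dependent and non-Gaussian. Centered Gaussians with covariance eigenvalues in a fixed compact subset of $(0,\infty)$ satisfy the density condition in every orthonormal basis, with $\kappa$ independent of $d$.

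**Theorem 4.1 (The $n+1$ law).** *Let $n\ge2$ and $d\ge n+2$, and suppose Assumption A holds. There are $\sigma_0,c,C>0$, depending only on $n$ and $\kappa$, such that for $\sigma<\sigma_0$ every global minimizer of $F$ satisfies*
$$k(s)=n+1.$$
*Each nonzero $s_j$, and also $\mathrm{Err}(s)$, lies between $c\log(1/\sigma)$ and $C\log(1/\sigma)$. In contrast, $\mathrm{Err}(0)\le C$.*

One might hope to avoid this by learning the basis in which the posterior is diagonal. Let $\theta=m_0+Wz$, with a learned matrix $W\in\mathbb R^{d\times K}$, prior $z\sim\mathcal N(0,I_K)$, and diagonal Gaussian posteriors for $z$. This is a linear feature extractor with a Bayesian head, whose prior scales are absorbed into the columns $w_j$ of $W$. The objective is (2) with $S$ replaced by $WW^\top$ and $s_j|a_j|^2$ by $|Xw_j|^2$.

**Theorem 4.2 (Learned features).** *Let $n\ge2$, $d\ge n+2$ and $K\ge n+1$, and suppose Assumption A holds in every orthonormal basis. For $\sigma<\sigma_0(n,\kappa)$, every globally optimal $W$ has exactly $n+1$ nonzero columns. Its test error is of order $\log(1/\sigma)$, with constants depending only on $n$ and $\kappa$.*

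**Every noise level.** For large $n$, the phenomenon begins at a moderate SNR.

**Assumption B.** The entries of $X$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. We normalize $\sigma=1$ and take $\Sigma=(\rho/d)I$, where $\rho>0$ is the SNR. Finally, $n\to\infty$ and $d/n\to\delta\in(0,\infty]$. Put $\gamma=1/\delta$.

For $u>0$, define
$$G(u)=\frac{(1+u)\log(1+u)-u}{u^2},\qquad \alpha(u)=\big(1-G(u)\big)\Big(1+\frac1{uG(u)}\Big),$$
$$Q(u)=\Big(1+\frac1{uG(u)^2}\Big)\log(1+u).$$
By Lemma B.1, $G$ decreases from $1/2$ to $0$, $\alpha$ decreases from $\infty$ to $1$, and $Q$ increases from $4$ to $\infty$. For $\delta>1$, the function
$$r(u)=\frac{Q(u)-1}{1-\gamma+2\gamma G(u)}$$
is therefore strictly increasing. Define $u_c$ by $\alpha(u_c)=\delta$, and set $\rho_c=r(u_c)$. For $\delta=\infty$ this means $u_c=0$ and $\rho_c=3$. For $\delta\le1$, set $\rho_c=\infty$.

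**Theorem 4.3 (Phase diagram).** *Under Assumption B, every sequence of global minimizers has the following properties.*

*(a) If $\rho\le\rho_c$, then $k/n\to\delta$. If also $\delta<\infty$ and $\rho<\rho_c$, then $k=d$ for all large $n$. If $\delta=\infty$ and $\rho\le 3$, then $\mathrm{Err}\to\rho$.*

*(b) If $\rho>\rho_c$, let $u$ solve $r(u)=\rho$. Then $k/n\to\alpha(u)\in(1,\delta)$, the nonzero values $ns_j$ converge uniformly to $u$, and*
$$\mathrm{Err}\to\rho-2\rho\gamma\big(1-G(u)\big)+\alpha(u)\frac{u^2}{1+u}.$$

*(c) For fixed $\delta>1$, as $\rho\to\infty$, the limits in (b) satisfy*
$$\lim_n\frac kn=1+\frac{1+o(1)}{\log\rho},\qquad \lim_n\mathrm{Err}=(1+o(1))(1-\gamma)\,\rho\log\rho.$$

The problem is invariant under permutations of the weights, so (b) describes spontaneous symmetry breaking. For Gaussian features and tasks, the Bayes error is $\mathbb E\,\mathrm{tr}\big((d/\rho)I+X^\top X\big)^{-1}$. For $d\ge n+2$, this is within $n/(d-n-1)$ of $(1-n/d)\rho$. By (c), the learned model has asymptotically $\log\rho$ times the Bayes error, although it is well specified and has seen infinitely many tasks.

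**Theorem 4.4 (Local optima).** *Under Assumption B with $\delta=\infty$ and $\rho>3$, every sequence of local minimizers satisfies*
$$\liminf_n\mathrm{Err}\ \ge\ \rho+(1+\rho)\frac{\sqrt{1+\rho}-2}{\sqrt{1+\rho}+2}\ >\ \rho=\mathrm{Err}(0).$$

**What causes the effect.** Both the diagonal posterior and the per-weight variances are needed. With unrestricted $V$, the objective is the exact Gaussian marginal likelihood, and $S=\Sigma$ is optimal whenever $\Sigma$ is diagonal. With tied variances $S=sI$, the predictor is ridge regression. Its error in the isotropic Gaussian case is at most $\rho+n/(d-n-1)$ for every $s$.

## 5. Related Work

Pruning and symmetry breaking by factorized posteriors were discussed by MacKay [2] and by Trippe and Turner [3]. Nakajima et al. [4] solved the case of matrix factorization exactly.

The closest recent results concern a single task. Harvey, Pleiss and Hughes [5] prove that diagonal variational updates of scalar hyperparameters underestimate the SNR in linear regression and cause underfitting. Zhang and Randrianarisoa [6] prove that, under a fixed prior and whitened inputs, an optimal mean-field linear network has at most one hidden neuron with nonzero mean. We learn all $d$ variances and determine the global optimum. At high SNR the failure changes direction: the learned variances are too large, and the predictor overfits.

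Mean-field empirical Bayes for an i.i.d. prior is studied for $d\le n$ in [7] and for $d=o(n)$ in [8]. Qiu [9] treats proportional asymptotics with a fixed prior. These works do not address per-weight variances learned across tasks.

In sparse Bayesian learning, local optima of the exact evidence for one data set are attained with at most $n$ nonzero variances [10]. That sparsity disappears for infinitely many tasks, as noted above. We borrow the one-coordinate analysis of Faul and Tipping [11], and the leave-one-out resolvent method of random matrix theory [12]. Counting one $\log(1/\sigma)$ per active coordinate is familiar from variational autoencoders [13], where it recovers the intrinsic dimension of the data. Here the task distribution has full dimension $d$.

The infinite risk of least squares near $n$ features is known [14]. Our point is that the variational objective selects this model size by itself. Finally, learned prior variances have been used to identify task-specific modules [15]. Theorem 4.3 shows that, with diagonal variational posteriors, such a partition can appear when the tasks have no such structure.

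## 6. Evaluation

We ran no training experiments. The table evaluates the formulas of Theorem 4.3(b). The critical SNR is $3$ for $\delta=\infty$ and about $5.3$ for $\delta=2$. A ratio $\mathrm{Err}/\rho>1$ means that adaptation is worse than ignoring the support set.

| $u$ | $k/n$ | $\rho$ ($\delta=\infty$) | $\mathrm{Err}/\rho$ ($\delta=\infty$) | $\rho$ ($\delta=2$) | $\mathrm{Err}/\rho$ ($\delta=2$) |
|---|---|---|---|---|---|
| 10 | 1.35 | 10.3 | 2.18 | 15.6 | 0.95 |
| 100 | 1.23 | 38.0 | 4.19 | 70.9 | 1.75 |
| 1000 | 1.16 | 203 | 6.71 | 402 | 2.89 |

## 7. Conclusion

In overparameterized linear regression at high SNR, the diagonal NIW-Meta objective keeps about one random weight per shot. At sufficiently small noise it keeps exactly $n+1$, and loses a logarithmic factor in test error. Our results assume a known noise level and a model linear in its random weights. We make no claim about nonlinear networks or classification.

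# Appendix

**Table of Contents**

- Proofs of the Theorems (Sec. A): the $n+1$ law (A.1), learned features (A.2), the phase diagram (A.3), local optima (A.4)
- Detailed Derivations (Sec. B): the reduced objective (B.1), monotonicity (B.2), the scalar problem (B.3)

## A. Proofs of the Theorems

### A.1 Proof for the $n+1$ Law (Theorem 4.1)

Write $\varepsilon=\sigma^2$, $\ell=\log(1/\varepsilon)$ and $J=\{1,\dots,n+1\}$. Positive constants $c,C$, and those in $\asymp$, depend only on $n,\kappa$ and may change between occurrences. We take $\varepsilon$ small in terms of $n,\kappa$. Assumption A is invariant under permutations, so we may assume $s_1\ge\dots\ge s_d$.

**Step 0: two estimates.** Let $X_J$ consist of the columns in $J$, and let $\lambda=\lambda_{\min}(X_JX_J^\top)$. Fix any $j,l$, and put $\omega=(1+|a_j|^2)(1+|a_l|^2)$. The set $J\cup\{j,l\}$ has at most $n+3$ elements. Hence the law of $X_J$, weighted by $\omega$, has density at most $C\prod_ie^{-c|\mathrm{row}_i|}$.

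Suppose $\lambda\le t$. A unit eigenvector for $\lambda$ has a coordinate of size at least $n^{-1/2}$. The corresponding row of $X_J$ is then within $\sqrt{nt}$ of the span of the other rows. That span has codimension at least two in $\mathbb R^{n+1}$. Integrating over this row first gives $\mathbb E[\omega\mathbf 1\{\lambda\le t\}]\le Ct$.

Since $\mathrm{tr}M\le n+(\kappa/d)\sum_l|a_l|^2$, the layer-cake formula gives, for every nonincreasing $h\ge0$,
$$\mathbb E\big[(1+|a_j|^2)\,\mathrm{tr}(M)\,h(\lambda)\big]\le C\int_0^\infty h(t)\,dt.\tag{5}$$

The bounded density also gives $\mathbb E\log|a_j|^2\ge-C$. By convexity of $t\mapsto\log(1+e^t)$,
$$\mathbb E\log(1+s_j|a_j|^2/\varepsilon)\ge\log(1+cs_j/\varepsilon).\tag{6}$$

**Step 1: an upper bound.** Take $s_j=\ell$ on $J$ and $s_j=0$ elsewhere. Then $\|R\|\le(\varepsilon+\ell\lambda)^{-1}$. Splitting at $\lambda=1$ and using (5),
$$\mathbb E\,\mathrm{tr}(RM)\le\frac C\ell+C\int_0^1\frac{dt}{\varepsilon+\ell t}\le C.$$
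Jensen's inequality for the logarithmic terms now gives
$$\min F\le(n+1)\log(\ell/\varepsilon)+C.\tag{7}$$

**Step 2: a lower bound for every $s$.** Define
$$T=\sum_{j\notin J}s_j,\qquad \eta=\varepsilon+T,\qquad t_j=s_j+\eta,\qquad \Gamma=\sqrt{t_nt_{n+1}},\qquad \Lambda=\log(1+t_{n+1}/\eta).$$
We first show that
$$\mathbb E\,\mathrm{tr}(RM)\ge c\Lambda/\Gamma.\tag{8}$$
Fix $l\notin J$. Let $v$ be a unit vector orthogonal to $a_1,\dots,a_{n-1}$, chosen measurably from these columns. By Cauchy–Schwarz,
$$a_l^\top Ra_l\ge\frac{(v^\top a_l)^2}{v^\top R^{-1}v}\ge\frac{(v^\top a_l)^2}{\varepsilon+s_n(v^\top a_n)^2+s_{n+1}(v^\top a_{n+1})^2+\sum_{j\notin J}s_j|a_j|^2}.$$

Condition on the columns in $J\cup\{l\}$, and restrict to the event that all their entries have size at most $1/\kappa$. There the two density bounds show that each $|a_j|^2$ has conditional mean at most $C$. Conditional Jensen therefore lets us replace the last sum by $CT$.

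On this event the conditioned columns have joint density at least $\kappa^{-n}$. Restrict $a_n,a_{n+1},a_l$ further, so that their components along and orthogonal to $v$ have norm at most $1/(2\kappa)$. Integrating out everything except $v^\top a_n$ and $v^\top a_{n+1}$, and rescaling, gives
$$\mathbb E\,a_l^\top Ra_l\ge c\int_0^1\!\!\int_0^1\frac{d\zeta_1\,d\zeta_2}{\eta+s_n\zeta_1^2+s_{n+1}\zeta_2^2}\ge\frac{c}{\sqrt{t_n}}\int_0^1\frac{d\zeta_2}{\sqrt{\eta+s_{n+1}\zeta_2^2}}\ge\frac{c\Lambda}\Gamma.$$
The middle inequality keeps only $\zeta_1^2\le(\eta+s_{n+1}\zeta_2^2)/t_n\le1$. The last uses $\operatorname{arsinh}(z)/z\ge c\log(2+z^2)/\sqrt{1+z^2}$.

Finally, $M\succeq(\kappa d)^{-1}\sum_{l\notin J}a_la_l^\top$ and $(d-n-1)/d\ge1/(n+2)$. This proves (8).

Next we show that
$$\sum_{j=1}^d\log(1+cs_j/\varepsilon)\ge\sum_{j\in J}\log(t_j/\varepsilon)+\log(\eta/\varepsilon)-C.\tag{9}$$
If $T\le2(n+2)s_{n+1}$, then $t_j\le C(\varepsilon+s_j)$ on $J$. The indices outside $J$ contribute at least $\log(1+cT/\varepsilon)$, so (9) holds.

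Otherwise, distribute the indices outside $J$ among $n+2$ groups, always adding to the group with the smallest sum of variances. The final sums differ by at most $s_{n+1}$, so each is at least $T/(2(n+2))$. These indices then contribute at least $(n+2)\log(\eta/\varepsilon)-C$. Since $t_j/\varepsilon\le(1+s_j/\varepsilon)(\eta/\varepsilon)$, (9) follows again.

**Step 3: locating a minimizer.** Put
$$\Delta=\tfrac12\log(t_1/t_{n+1})+\log(\eta/\varepsilon),$$
a sum of two nonnegative terms. We have $t_j\ge\Gamma$ for $j\le n-1$, and $t_1/\Gamma\ge\sqrt{t_1/t_{n+1}}$. Since $n\ge2$,
$$\sum_{j\in J}\log t_j\ge(n+1)\log\Gamma+\tfrac12\log(t_1/t_{n+1}).$$
By (6)–(9), a global minimizer satisfies
$$c\Lambda/\Gamma+(n+1)\log(\Gamma/\ell)+\Delta\le C.\tag{10}$$

Now $\Lambda\ge\log2$, and $c/\Gamma+(n+1)\log\Gamma$ is bounded below for any fixed $c>0$. Thus (10) gives $1/\Gamma+\Delta\le C\log\ell$. Consequently,
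$$\Lambda\ge\log(t_{n+1}/\eta)\ge\ell+\log\Gamma-\Delta\ge\ell/2.$$
Inserting this in (10) gives $c\ell/\Gamma+(n+1)\log(\Gamma/\ell)+\Delta\le C$. Hence $\Gamma\asymp\ell$ and $\Delta\le C$, so
$$s_j\asymp\ell\quad(j\in J),\qquad T\le C\varepsilon.\tag{11}$$

**Step 4: the other variances vanish exactly.** Let $j\notin J$. Since $s_j\le C\varepsilon$, the first term of (3) is at least $c/\varepsilon$. By (11) and (5), the second term is at most
$$\mathbb E\frac{|a_j|^2\,\mathrm{tr}M}{(\varepsilon+c\ell\lambda)^2}\le C\int_0^\infty\frac{dt}{(\varepsilon+c\ell t)^2}\le\frac C{\ell\varepsilon}.$$
Thus $\partial_jF>0$ for small $\varepsilon$, which forces $s_j=0$. Therefore $k=n+1$.

**Step 5: the test error.** By (11), $\pi_j\asymp1$ on $J$, so (4) gives $\mathbb E|\hat\theta|^2\asymp\ell$. The vector $\hat\theta$ is supported on $J$, and the density bounds give $cI\preceq\mathbb Ex_Jx_J^\top\preceq CI$. Hence $\mathbb E(x^\top\hat\theta)^2\asymp\ell$. Also $\mathrm{Err}(0)=\mathbb E\,x^\top\Sigma x\le C$. The triangle inequality in $L^2$ gives $\mathrm{Err}(s)\asymp\ell$. ∎

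### A.2 Proof for Learned Features (Theorem 4.2)

Let $W$ be a minimizer. Work in an eigenbasis of $WW^\top$, with eigenvalues $s_1\ge\dots\ge s_d$. Order the columns so that $\beta_j=|w_j|^2$ is nonincreasing. By (6) and Hadamard's inequality, the logarithmic part of the objective is at least
$$\sum_j\log(1+c\beta_j/\varepsilon)\ge\log\det(I+cW^\top W/\varepsilon)=\sum_j\log(1+cs_j/\varepsilon).$$
The competitor of Step 1 is available because $K\ge n+1$. Steps 1–3 therefore give (11), together with
$$\sum_j\log(1+c\beta_j/\varepsilon)\le(n+1)\log(\ell/\varepsilon)+C\le C\ell.\tag{12}$$

Any $n$ diagonal entries of $W^\top W$ sum to at most $s_1+\dots+s_n$. Hence $\sum_{j>n}\beta_j\ge s_{n+1}\ge c\ell$. The function $h(\beta)=\log(1+c\beta/\varepsilon)/\beta$ is decreasing, so (12) gives $h(\beta_{n+1})\le C$. Since $h(1)\ge\ell/2$, this first implies $\beta_{n+1}\ge1$, and then $\beta_{n+1}\ge c\ell$.

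The first $n+1$ terms therefore use up the first bound in (12) to within a constant, leaving $\sum_{j>n+1}\beta_j\le C\varepsilon$. By (11) and Weyl's inequality, all $n+1$ singular values of $W_J$ are of order $\sqrt\ell$.

Suppose $w_j\ne0$ for some $j>n+1$, and put $a=Xw_j/|w_j|$. Choose an orthonormal basis whose first $n+1$ vectors span the range of $W_J$, and whose first $n+2$ vectors span a space containing $w_j$. In this basis, $\|R\|\le(\varepsilon+c\ell\lambda)^{-1}$ and $|a|^2\le\sum_{i\le n+2}|a_i|^2$. Step 4 shows that the derivative in $\beta_j$, with the direction of $w_j$ fixed, is positive. This contradicts minimality.

Finally, $\hat\theta=W_J\hat z$ with $\hat z_j=(Xw_j)^\top Ry$. Stationarity in $\beta_j$ gives
$$\mathbb E\hat z_j^2=\mathbb E\frac{|Xw_j|^2}{\varepsilon+|Xw_j|^2}\asymp1\qquad(j\in J).$$
Hence $\mathbb E|\hat\theta|^2\asymp\ell$, and Step 5 applies on the range of $W_J$. ∎

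### A.3 Proof for the Phase Diagram (Theorem 4.3)

Constants now depend only on $\rho$, $\delta$ and the law of the entries. Put $z_j=a_j/\sqrt n$, $u_j=ns_j$ and $\gamma_n=n/d$. Then
$$R=\Big(I+\sum_ju_jz_jz_j^\top\Big)^{-1},\qquad M=I+\rho\gamma_n\sum_jz_jz_j^\top.$$
Let $R_j,M_j$ omit the $j$th summand, and define
$$g_n=\tfrac1n\mathbb E\,\mathrm{tr}R,\qquad q_j=z_j^\top R_jz_j,\qquad H_j=z_j^\top R_jMR_jz_j\le\|M\|q_j.$$

**Uniform estimates.** For all choices of $(u_j)$,
$$\mathbb E(q_j-g_n)^2+\mathbb E(|z_j|^2-1)^2\le C/n,\qquad \mathbb E\|M\|^4+\mathbb EH_j^2\le C.\tag{13}$$
Indeed, given $R_j$, the form $q_j$ has mean $\mathrm{tr}R_j/n$ and variance at most $C/n$. Also $|\mathrm{tr}R_j-\mathrm{tr}R|\le1$. Replacing a row of $X$ changes $R$ by a matrix of rank at most two and norm at most one. Efron–Stein therefore gives $\mathrm{Var}(\mathrm{tr}R)\le2n$, for any $d$. The second bound in (13) follows from $q_j\le|z_j|^2$ and
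$$\mathbb P\big(\|X\|>C(\sqrt n+\sqrt d+t)\big)\le2e^{-t^2}$$
[16, Theorem 4.4.5].

The Sherman–Morrison formula gives $z_j^\top Rz_j=q_j/(1+u_jq_j)$, so
$$n-\mathrm{tr}R=\sum_j\frac{u_jq_j}{1+u_jq_j}.\tag{14}$$
We have
$$\Big|\frac{uq}{1+uq}-\frac{ug}{1+ug}\Big|\le\frac{ug}{1+ug}\cdot\frac{|q-g|}{g},$$
and $q\mapsto q/(1+uq)$ is 1-Lipschitz. Whenever $g_n$ is bounded away from zero, it follows that
$$1-g_n=\frac{1+o(1)}n\sum_j\frac{u_jg_n}{1+u_jg_n},\qquad \frac1n\mathbb E\,\mathrm{tr}(RM)=g_n+\frac\rho d\sum_j\frac{g_n}{1+u_jg_n}+o(1).\tag{15}$$
Similarly, uniformly in $j$,
$$\pi_j=(1+o(1))\frac{u_j}{1+u_j},\qquad \mathbb E\log(1+u_j|z_j|^2)=(1+o(1))\log(1+u_j).\tag{16}$$
The last estimate uses $|\log(1+ut)-\log(1+u)|\le|t-1|\log(1+u)$.

**Profiles.** Say that a sequence of nonzero vectors $(u_j)$ has *profile* $(g,u)$ if $g_n\to g>0$ and its nonzero coordinates converge uniformly to $u\in[0,\infty)$. Define
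$$P(g)=g+\rho g(1-\gamma+\gamma g),\qquad \tau=\frac{(1-g)(1+ug)}g,\qquad \Phi(g,u)=P(g)+\tau\frac{\log(1+u)}u,$$
with $\Phi$ extended continuously to $u=0$. For a sequence with this profile, (15) and (16) give
$$\frac1n\sum_ju_j\to\tau,\qquad \frac1n\mathbb E\,\mathrm{tr}(RM)\to P(g),\qquad \frac Fn\to\Phi(g,u).\tag{17}$$
Since there are only $d$ coordinates, $\gamma\tau\le u$. If $g<1$, then $k/n\to\tau/u\in(0,\infty]$.

Under Assumption B, $\mathrm{Err}=\mathbb E|\hat\theta-\theta|^2$, and
$$\mathbb E\,\theta^\top\hat\theta=(\rho/d)\,\mathbb E\,\mathrm{tr}(SX^\top RX)=\rho\gamma_n(1-g_n).$$
If the sequence consists of local minimizers, (4) and (16) therefore give
$$\mathrm{Err}\to\rho-2\rho\gamma(1-g)+\frac{\tau u}{1+u}.\tag{18}$$

Let $f_j(t)$ be $F$ with its $j$th coordinate $u_j$ set to $t$, minus its value at $t=0$. By Sherman–Morrison,
$$f_j(t)=\mathbb E\log(1+t|z_j|^2)-\mathbb E\frac{tH_j}{1+tq_j}.\tag{19}$$

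**Lemma A.1.** *Every sequence of local minimizers has a subsequence with a profile $(g,u)$ such that*
$$ug\ge1-2g,\qquad g^2P'(g)=\frac{(1+ug)(1+ug^2)}{1+u}.\tag{20}$$
*Along it, $f_j$ and its first two derivatives converge, uniformly in $j$ and on compact intervals, to those of*
$$\varphi(t)=\log(1+t)-\frac{bt}{1+tg},\qquad b=\frac{(1+ug)^2}{1+u}.$$

*Proof.* The zero vector is not a local minimizer, because there $f_j'(0)=-\mathbb E\,z_j^\top(M-I)z_j<0$. Summing (4) gives
$$\sum_j\pi_j=\mathbb E\,\mathrm{tr}(RM)-\mathbb E\,\mathrm{tr}(RMR).\tag{21}$$
By (14) and $q_j\le|z_j|^2$, the left side is at least $n(1-g_n)$. The right side is at most $\mathbb E[\|M\|\,\mathrm{tr}R]\le Cn\sqrt{g_n}$. Hence $g_n\ge c$.

Next, by (4) and (13), splitting on the event $q_j\ge g_n/2$,
$$\pi_j=\mathbb E\frac{u_jH_j}{(1+u_jq_j)^2}\le\mathbb E\frac{\|M\|}{1+u_jq_j}\le\frac C{1+cu_j}+\frac C{\sqrt n}.$$
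Together with (16), this gives $\max_ju_j\le C$ for large $n$.

By independence, $\mathbb EH_j=n^{-1}\mathbb E\,\mathrm{tr}(R_jM_jR_j)+\rho\gamma_n\mathbb Eq_j^2$. Restoring the omitted summand in each of the three factors changes the trace by at most $3\|M\|$ in total. Thus, uniformly in $j$,
$$\mathbb EH_j=b_n+o(1),\qquad b_n:=\tfrac1n\mathbb E\,\mathrm{tr}(RMR)+\rho\gamma_ng_n^2\le C.$$
Pass to a subsequence with $g_n\to g$ and $b_n\to b$. In (19) and its first two derivatives, Cauchy–Schwarz and (13) let us replace $|z_j|^2$ by $1$ and $q_j$ by $g$. This proves convergence to $\varphi$, with this value of $b$.

Every nonzero coordinate satisfies $f_j'(u_j)=0$ and $f_j''(u_j)\ge0$. Any limit point $u$ of such coordinates therefore satisfies $\varphi'(u)=0$ and $\varphi''(u)\ge0$. These conditions say
$$\frac{(1+ug)^2}{1+u}=b,\qquad ug\ge1-2g.$$
The fraction is strictly increasing in $u$ on the indicated range. The limit point is therefore unique, and the subsequence has a profile.

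Finally, dividing (21) by $n$ and taking limits gives $\tau/(1+u)=P(g)-b+\rho\gamma g^2$. Since $P(g)+\rho\gamma g^2=gP'(g)$, this is the equation in (20). ∎

**Completion of the proof.** Let $\mathcal D=\{(g,u):0<g\le1,\ u\ge0,\ \gamma\tau\le u\}$. Every point of $\mathcal D$ with $g<1$ and $u>0$ is the profile of some sequence. To see this, set $\min(d,\lfloor n\tau/u\rfloor)$ coordinates equal to $u$ and the rest to zero. Jensen's inequality gives $g_n\ge(1+\tau)^{-1}$. By (15), every limit point $\tilde g$ of $g_n$ solves
$$1-\tilde g=\frac{\tau\tilde g}{1+u\tilde g},$$
whose only positive solution is $g$.

By Lemma B.2, $\Phi$ has a unique minimizer on $\mathcal D$, and it has $g<1$. The construction above, with continuity if $u=0$, gives $\limsup_n n^{-1}\min F\le\min_{\mathcal D}\Phi$. By Lemma A.1 and (17), every subsequence of global minimizers has a further subsequence whose profile is this minimizer. Hence the whole sequence has that profile.

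Lemma B.2 and (18) now give (b) and the limits in (a).

For the exact count in (a), let $\delta<\infty$ and $\rho<\rho_c$. Lemma B.2 gives $u>0$ and $G(u)<g$, so
$$\varphi(u)=\frac{u^2\,(G(u)-g)}{1+u}<0.$$
For large $n$, raising any zero coordinate to $u$ would strictly decrease $F$. Therefore $k=d$.

For (c), $u\to\infty$ as $\rho\to\infty$, and $G(u)\sim(\log u)/u$. Hence
$$(1-\gamma)\rho\sim\frac u{\log u},\qquad \alpha(u)=1+\frac{1+o(1)}{\log u}.$$
It follows that $\log u\sim\log\rho$ and that the limiting error is asymptotic to $u\sim(1-\gamma)\rho\log\rho$. ∎

### A.4 Proof for Local Optima (Theorem 4.4)

Choose a subsequence attaining the lower limit, and apply Lemma A.1. Here $P'=1+\rho>4$. If $u=0$, then (20) gives $g\ge1/2$ and $1+\rho=g^{-2}\le4$, a contradiction.

Thus $u>0$, so $k=O(n)$ by (17). Since $d/n\to\infty$, some coordinate is zero for all large $n$. At such a coordinate $f_j'(0)\ge0$, which gives $b\le1$. By (20),
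$$g^2(1+\rho)\le b\le1,$$
so $g\le(1+\rho)^{-1/2}<1/2$. Put $t=ug\ge1-2g$. By (18) and (20),
$$\lim\mathrm{Err}-\rho=(1+\rho)\frac{(1-g)t}{1+tg}\ge(1+\rho)\frac{1-2g}{1+2g}.$$
The last expression decreases in $g$, which proves the claim. ∎

## B. Detailed Derivations

### B.1 Derivation for Eq. (2)

The NIW expectation computed in [1, Appendix B.2] can be rearranged as
$$\mathbb E_{q(\phi)}\mathrm{KL}(q_D\|p(\theta|\phi))=\mathrm{KL}\big(q_D\|\mathcal N(m_0,S)\big)+\frac12\Big[d\log\frac{n_0}2-\psi_d\Big(\frac{n_0}2\Big)+\frac d{l_0}\Big],$$
where $\psi_d(a)=\sum_{j=1}^d\psi(a+(1-j)/2)$ and $\psi$ is the digamma function. The bracket is independent of $(m_0,S)$. It is positive because $\psi(a)<\log a$, and it tends to zero as $n_0,l_0\to\infty$.

Write $V=\mathrm{diag}(v)$. Twice the remaining episodic objective, minus $n\log(2\pi\sigma^2)$, is
$$\frac{|y-Xm|^2}{\sigma^2}+(m-m_0)^\top S^{-1}(m-m_0)+\sum_j\Big[v_j\Big(\frac{|a_j|^2}{\sigma^2}+\frac1{s_j}\Big)-1-\log\frac{v_j}{s_j}\Big].$$
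Its minimizer is $m=m_0+SX^\top R(y-Xm_0)$ and $v_j^{-1}=s_j^{-1}+|a_j|^2/\sigma^2$. The expected minimum is
$$F(s)+(m_0-\mu)^\top\mathbb E[X^\top RX](m_0-\mu).$$
Since $R\succ0$, every local minimizer has $x^\top m_0=x^\top\mu$ almost surely. Replacing $m_0$ by $\mu$ thus changes neither the objective nor the predictions. The same calculation with design $XW$ and prior $\mathcal N(0,I_K)$ gives the objective for learned features.

### B.2 Monotonicity

**Lemma B.1.** *On $(0,\infty)$, $G$ decreases strictly from $1/2$ to $0$, $\alpha$ decreases strictly from $\infty$ to $1$, and $Q$ increases strictly from $4$ to $\infty$.*

*Proof.* The formula $G(u)=\int_0^1(1-t)(1+ut)^{-1}dt$ proves the first claim. The other endpoint limits follow from the definitions.

Put $L=\log(1+u)$, $\xi=L/2$, $h=\xi\coth\xi$ and $p=1+uG$. Then $p=h+\xi$ and $L/u=h-\xi$. We use
$$1\le h\le1+\xi^2/3,\qquad h^2=\xi^2+(\xi/\sinh\xi)^2\ge1+2\xi^2/3.$$
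The last inequality follows from $\sinh\xi/\xi\le e^{\xi^2/6}$.

For $Q$, differentiation gives
$$p(p-1)\,u\frac d{du}\log\frac L{uG^2}=3p^2-2p-1-2Lp=(3h+1)(h-1)+2\xi(h-1)-\xi^2.$$
This is at least $2(h^2-1)-\xi^2>0$. Hence $Q=L+L/(uG^2)$ increases.

For $\alpha=p/(p-1)-p/u$, use $p'=(u-L)/u^2$ to obtain
$$u^2\alpha'=2h-1-\frac{u-L}{(p-1)^2}.$$
We have $(p-1)^2(2h-1)\le\frac{L^2}4(1+\frac L6)^2(1+\frac{L^2}6)$ and $u-L=e^L-1-L$. Keeping the exponential series through degree seven gives
$$\frac4{L^2}\Big[u-L-(p-1)^2(2h-1)\Big]\ge\Big(1+\frac{L^4}{1080}-\frac{L^2}{36}\Big)+\Big(\frac L3+\frac{L^5}{1260}-\frac{L^3}{45}\Big).$$
Both parentheses are positive by the arithmetic–geometric mean inequality. Thus $\alpha'<0$. ∎

### B.3 The Scalar Problem

**Lemma B.2.** *The function $\Phi$ has a unique minimizer $(g,u)$ on $\mathcal D$, and $g<1$.*

- *If $\rho>\rho_c$, then $g=G(u)$, $r(u)=\rho$ and $\tau/u=\alpha(u)<\delta$.*
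- *If $\rho\le\rho_c$, then $u=\gamma\tau$. If moreover $\delta<\infty$ and $\rho<\rho_c$, then $u>0$ and $G(u)<g$.*

*Proof.* The feasible values of $g$ form the interval $(g_0,1]$, where $g_0=\max(0,1-\delta)$. For such $g$, the constraint is
$$u\ge u_1(g):=\frac{\gamma(1-g)}{g(1-\gamma+\gamma g)}.$$
Direct differentiation gives
$$\partial_u\Phi=\frac{1-g}g\cdot\frac{g-G(u)}{1+u}.$$
Let $u_2(g)=G^{-1}(g)$ for $g<1/2$, and $u_2(g)=0$ otherwise. For $g<1$, the unique best $u$ is $\max(u_1,u_2)$. Denote the resulting value of $\Phi$ by $\Psi(g)$, with $\Psi(1)=P(1)$.

The inequality $u_2>u_1$ means $g<1/2$ and $\alpha(u_2)<\delta$. By Lemma B.1, it holds exactly when $\delta>1$ and $g<g_c:=G(u_c)$. On this range $\partial_u\Phi=0$, so
$$\Psi'(g)=P'(g)-Q(u_2(g)).\tag{22}$$
This derivative is strictly increasing and tends to $-\infty$ as $g\downarrow0$.

On the remaining range $u=u_1$. If $\gamma=0$, then $\Psi=P+1/g-1$, which is strictly convex. If $\gamma>0$, then
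$$\Psi=P+\delta\big[\log N-\log g-\log(1-\gamma+\gamma g)\big],\qquad N=g+\gamma(1-g)^2.$$
The bracket has second derivative
$$\frac{2\gamma}N-\frac{(N')^2}{N^2}+\frac1{g^2}+\frac{\gamma^2}{(1-\gamma+\gamma g)^2}>0,$$
because $N\ge g$ and $|N'|=|1-2\gamma(1-g)|\le1$. Since $P$ is convex, $\Psi$ is strictly convex here too.

When $\delta>1$, the one-sided derivatives agree at $g_c$, since $\partial_u\Phi(g_c,u_c)=0$. Thus $\Psi$ is strictly convex on its whole domain. When $\delta\le1$, it tends to infinity as $g\downarrow g_0$. In all cases $\Psi'(1)=\rho(1+\gamma)>0$. Hence $\Psi$ has a unique minimizer, and it lies in $(g_0,1)$.

For $\delta>1$, the sign of $\Psi'(g_c)=P'(g_c)-Q(u_c)$ is that of $\rho-\rho_c$. If $\rho>\rho_c$, the minimizer lies below $g_c$, and (22) gives $r(u)=\rho$. In all other cases, including $\delta\le1$, we have $u=u_1(g)$, which means $u=\gamma\tau$.

Finally, suppose $\delta<\infty$ and $\rho<\rho_c$. Then either $\delta\le1$ or $g>g_c$. In both cases $u_1(g)>u_2(g)$, so $u>0$ and $G(u)<g$. ∎
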